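\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\Real}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\VG}{{\cal V}_G}
\newcommand{\calK}{{\cal K}}
\newcommand{\Lip}{{\rm Lip}}
\newcommand{\sgn}{\mathop{\rm sign}}
\newcommand{\sw}{{\rm sw}}
\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand{\done}{$\blacklozenge$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE\bf Total Sensitivity of Compositional Functions\\ and the Curse of Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a compositional function is approximated by a neural network, each node enters the error bound through its norm times the Lipschitz constant of the output with respect to that node. We call this product the sensitivity of the node, and we ask whether the sensitivities control the complexity of approximation regardless of the number of nodes. For one hidden layer, a bound on their sum is enough, by Barron's theorem. We prove that for general graphs such a bound gives nothing beyond Lipschitz continuity. Every $1$-Lipschitz function on $[-1,1]^d$ is a uniform limit of compositional functions of total sensitivity $O(d\log d)$, built from linear nodes and twelve fixed smooth functions of one variable. This is optimal up to the logarithm. If the sum is replaced by an $\ell^p$ sum and $d\geq3$, then all Lipschitz functions are obtained if and only if $p>d/(d+1)$. For every $p<1$ we prove an approximation rate that is independent of the dimension and of the graph, and for $2/3\leq p\leq1$ we find the exact exponent of the metric entropy. The constructions use locally decodable codes and channel polarization.
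\end{abstract}

\section{Introduction}
Two explanations are commonly given for the success of neural networks on high dimensional problems. The first is averaging. A combination of bounded neurons whose coefficients have a bounded absolute sum can be approximated in $L^2$ by $n$ of them with error $O(n^{-1/2})$, however many terms it has \cite{barron,pisier}. The second is composition. A function assembled from a moderate number of smooth nodes, each with few inputs, can be approximated at a rate determined by the nodes \cite{poggio,schmidt}. Kang and Gong \cite{kg} made the second explanation quantitative on arbitrary layered graphs. Their central tool is the Lipschitz constant $L_v$ \emph{associated with} a node $v$, which measures how the output reacts when the value of $v$ is changed. If $\Lambda_v$ is a scaled Sobolev norm of the node, then $v$ enters their error bound with the weight $s_v=L_v\Lambda_v$. Their bound on the number of neurons, however, also counts the nodes, including those of negligible weight. Is the count necessary? If the sum of the weights were enough, then averaging and composition would be two cases of one theorem.

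In this paper, we answer this question for the sum of the weights and for the whole scale $S_p=(\sum_v s_v^p)^{1/p}$, $0<p\leq1$. Suppose that the nonlinear nodes have at most $k$ inputs and $m$ bounded derivatives, and let $r=k/m$. Our results are the following. 1) The sum is not enough. The uniform limits of compositional functions with bounded $S_1$ are exactly the Lipschitz functions, and $S_1=O(d\log d)$ suffices for every $1$-Lipschitz function of $d$ variables (Theorem \ref{thm_lip}). Some compositional functions with $S_1=O(d)$ require exponentially many neurons (Corollary \ref{cor_curse}). 2) There is an exact threshold. For $d\geq3$ and $r<d$, every Lipschitz function is such a limit with bounded $S_p$ if and only if $p>d/(d+1)$ (Theorem \ref{thm_lip}). 3) Any fixed $p<1$ does remove the count. With $\theta=\max\{r,p/(1-p)\}$, the error $\epsilon$ is achieved by $O((S_p/\epsilon)^\theta)$ neurons, uniformly in the dimension and the graph (Theorem \ref{thm_nn}). For $2/3\leq p\leq 1$ and $k\leq d$, the metric entropy of the class has exponent exactly $\min\{d,\theta\}$ (Theorem \ref{thm_entropy}).

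\section{Counting nodes vs. weighing nodes: does depth matter?}
Let $\VG$ be the set of nonlinear nodes, and let $L_{max}$ and $\Lambda$ be the largest values of $L_v$ and $\Lambda_v$. The complexity bound in \cite[Corollary 2]{kg} can be written as
\begin{equation}\label{eq_kg}
n\leq C\,|\VG|\left(\frac{L_{max}\Lambda|\VG|}{\epsilon}\right)^{r}.
\end{equation}
The numerator is an upper bound for $S_1$. In two basic examples, $S_1$ stays bounded while the factor $|\VG|$ in front tends to infinity. The first is a wide network $\sum_j a_j\sigma(w_j^Tx+b_j)$ with $\norm{w_j}_1+|b_j|\leq1$, for which $S_1$ is a constant times $\sum_j|a_j|$. The second is the Euler method for a compositional vector field on a fixed time interval. With $K$ steps, each node is repeated $K$ times, but an error in one copy is multiplied by a step size of order $1/K$. In both examples the limit can be approximated by a polynomial number of neurons, by \cite{barron} and by \cite[Theorem 4]{kg}.

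Why should other graphs behave differently? Consider a function that looks up one entry in a table of $2^n$ signs. In the obvious graph, every entry decides the output for some input, and $S_1$ is of order $2^n$. We store the table in a code from which each entry can be recovered by reading a few uniformly distributed positions. The output averages all the ways of doing so, and no position matters much. The positions are brought into place by $n$ layers of switches
\[
\tfrac{1+a}{2}\,u+\tfrac{1-a}{2}\,v,\qquad -1\leq a\leq 1 .
\]
The derivatives with respect to $u$ and $v$ can each be as large as $1$, so a bound that multiplies Lipschitz constants along paths loses a factor $2^n$. But the two derivatives add up to $1$ at every point. The constants $L_v$ register this fact, and every layer has the same small total sensitivity.

Earlier bounds retain either the size of the graph or a stronger norm. The results in \cite{poggio,schmidt,nagler,huang} depend on the graph. Dahmen \cite{dahmen} controls the Lipschitz constants of partial compositions together with the number of components. Bounds that are essentially independent of the width are known under constraints on path norms, products of matrix norms, or recursive variation norms \cite{bk,bft,nakhleh}; see also \cite{jcw}. Closest in aim is the work of Jacot \cite{jacot}. He weights the connections of a residual network by Lipschitz bounds for the rest of the network, adds the layers with the exponent $2/3$, and compares the result with circuit size and H\"older regularity. His weights bound the response to a whole layer at once, and his measure differs from $S_p$.

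Our upper bounds combine known devices: discarding small terms \cite{devore}, Maurey's sampling \cite{pisier}, and the allocation of errors with the exponent $\theta/(\theta+1)$, which also appears in \cite{jacot}. The main new part is the converse. It borrows the self-correction of the long code and of Reed--Muller codes \cite{blr,bgs,lipton}, the view of locally decodable codes as codes with evenly spread queries \cite{katz}, and the polarization of the erasure channel \cite{arikan,at}. Computing on encoded data is a familiar idea in fault tolerance \cite{spielman,anshu}, where the goal is to survive a limited number of wrong gates. Here we need a derivative bound at every state of a layer, including states far from any codeword. Finally, Theorem \ref{thm_lip} resembles Kolmogorov's superposition theorem \cite{kolmogorov}. That theorem uses boundedly many nodes that are merely continuous. Ours uses unboundedly many smooth nodes of bounded total weight.

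Section \ref{sec_alg} contains the definitions and the rules for computing with sensitivities. Upper bounds are proved in Section \ref{sec_upper}. Tables are treated in Section \ref{sec_tables}, and Lipschitz functions in Section \ref{sec_lip}.

\section{Algebraic properties of sensitivity}\label{sec_alg}
Integers $k,m\geq1$ and a number $0<p\leq1$ are fixed, and $r=k/m$. Unless otherwise stated, $C$ denotes constants that depend only on $k$, $m$ and $p$. Table \ref{table1} lists the basic notations.

\begin{table}[!ht]
\centering
\begin{tabular}{|c|l|}
\hline
Notation & Meaning\\ \hline
$I$ & the interval $[-1,1]$\\
$\norm{F}$ & the supremum of $|F|$ on its domain\\
$\norm{F}_{W^\infty_m}$ & the sum of $\norm{\partial^\alpha F}$ over $|\alpha|\leq m$\\
$\ell_i(F)$ & the smallest Lipschitz constant of $F$ in its $i$-th variable\\
$\Lip(F)$ & the smallest Lipschitz constant of $F$ for the maximum norm\\
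$H(\calK,\epsilon)$ & $\log$ of the least number of sets of diameter $\leq\epsilon$ in $\norm{\cdot}$ that cover $\calK$\\ \hline
\end{tabular}
\caption{Basic notations.}\label{table1}
\end{table}

\subsection{Definitions and conventions}
We use the scalar valued case of the model in \cite{kg}.

\begin{definition}(Compositional function)
A compositional function on $I^d$ is given by a finite directed graph whose nodes are arranged in layers. Every edge points to a higher layer, not necessarily the next one. Layer $0$ consists of $d$ input nodes, and the last layer consists of the output node, the only node without outward edges. Every other layer is hidden. A node $v$ with $d_v\geq1$ inward edges is a function $f_v:[-R_v,R_v]^{d_v}\to\Real$. Its range $Z_v$ is the image of this whole cube. For an input node, $Z_v=I$. Affine nodes are called linear; they may have any number of inputs, and zero coefficients are allowed. The remaining non-input nodes are called general and form the set $\VG$.
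\end{definition}

\noindent\textbf{Assumption A1.} {\it Every general node has $d_v\leq k$ and $f_v\in W^\infty_m$. For every edge $(u,v)$, we have $Z_u\subset[-R_v,R_v]$.}\medskip

All compositional functions below satisfy A1. In \cite{kg}, ranges are required to lie in the interior of domains. This makes no difference to our results (Remark \ref{rem_interior}).

\begin{definition}(Sensitivity)
The truncation along layer $i$ is the output regarded as a function of the nodes in layers $\leq i$ that feed a layer $>i$. These nodes are treated as independent variables. Each ranges over the intersection of the intervals $[-R_w,R_w]$ of the nodes $w$ in layers $>i$ that it feeds. For $v$ in a hidden layer $i$, let $L_v$ be the smallest Lipschitz constant of this truncation in the variable $v$. For the output node, $L_v=1$. Define
\[
\Lambda_v=\max\{R_v^m,1\}\norm{f_v}_{W^\infty_m},\qquad s_v=L_v\Lambda_v,\qquad S_p=\Big(\sum_{v\in\VG}s_v^p\Big)^{1/p}.
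\]
We call $s_v$ the sensitivity of $v$ and $S_1$ the total sensitivity.
\end{definition}

The truncation, $L_v$ and $\Lambda_v$ are taken from \cite{kg}. A function has many graphs, so we optimize over them and pass to limits.

\begin{definition}
For a continuous function $f$ on $I^d$, let
\[
[f]_p=\lim_{\epsilon\to0}\ \inf\{S_p(g):\ g\mbox{ is compositional and }\norm{f-g}\leq\epsilon\},
\]
and let $\calK_p=\{f:\norm f\leq1,\ [f]_p\leq1\}$.
\end{definition}

The set $\calK_p$ is closed under uniform limits. Both $S_p$ and $[f]_p$ are nonincreasing in $p$. Appending a linear output node shows that $[\lambda f+a]_p=|\lambda|[f]_p$ for $\lambda\neq0$ and affine $a$.

\subsection{Errors and Lipschitz continuity}
It is convenient to normalize the nodes. For $v\in\VG$, write $Z_v=[c_v-\mu_v,c_v+\mu_v]$, so that $0<\mu_v\leq\norm{f_v}$. Put
\[
g_v(y)=\frac{f_v(R_vy)-c_v}{\mu_v},\qquad \lambda_v=\frac{\Lambda_v}{\mu_v}\geq1 .
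\]
Then $g_v$ maps $I^{d_v}$ into $I$, and $\norm{g_v}_{W^\infty_m}\leq\lambda_v$. Write the value of $v$ as $c_v+\mu_v\zeta_v$ and eliminate the linear nodes. The evaluation of the graph becomes
\begin{equation}\label{eq_normal}
\zeta_v=g_v(A_v(x,\zeta)),\qquad f(x)=A_0(x,\zeta).
\end{equation}
Here $A_0$ and the components $A_{v,j}$ of $A_v$ are affine, and $A_v$ involves only layers below $v$. By A1, $|A_{v,j}|\leq1$ on all of $I^d\times I^{\VG}$. Hence the coefficients of $A_{v,j}$, including its constant term, have absolute sum at most $1$. The first part of the next proposition is a form of \cite[Proposition 3]{kg}.

\begin{proposition}\label{prop_error}
\begin{enumerate}
\item If $f$ is compositional, then for all $x\in I^d$ and $\zeta\in I^{\VG}$,
\begin{equation}\label{eq_error}
|A_0(x,\zeta)-f(x)|\leq\sum_{v\in\VG}\frac{s_v}{\lambda_v}\,\big|\zeta_v-g_v(A_v(x,\zeta))\big| .
\end{equation}
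The coefficients of $A_0$ have absolute sum at most $\norm f+2S_1$, and $\Lip(f)\leq\norm f+3S_1$.
\item If $[f]_1<\infty$, there is a linear function $a$ such that $\sum_i\ell_i(f-a)\leq[f]_1$.
\end{enumerate}
\end{proposition}

\noindent{\it Proof}. Give each general node the value $c_v+\mu_v\zeta_v$ and evaluate the linear nodes exactly. Let $y_i$ be the output obtained by keeping these values in layers $\leq i$ and evaluating all higher layers exactly. Then $y_0=f(x)$, and the last $y_i$ is $A_0(x,\zeta)$. The numbers $y_{i-1}$ and $y_i$ are values of the truncation along layer $i$ at two points that differ only in the general nodes of that layer. The difference at $v$ is $\mu_v|\zeta_v-g_v(A_v(x,\zeta))|$. Since $L_v\mu_v=s_v/\lambda_v$, summing over $i$ gives (\ref{eq_error}). It follows that $|A_0|\leq\norm f+2S_1$ on the whole cube, which bounds its coefficients.

Let $a(x)$ be the part of $A_0$ that is linear in $x$, and let $w_{vji}$ be the coefficient of $x_i$ in $A_{v,j}$. Let $x'$ differ from $x$ in the $i$-th coordinate only. Apply (\ref{eq_error}) at $x$, with $\zeta$ the solution of (\ref{eq_normal}) at $x'$. The left side is $|(f-a)(x')-(f-a)(x)|$. Therefore
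\[
\ell_i(f-a)\leq\sum_v\frac{s_v}{\lambda_v}\sum_j\norm{\partial_jg_v}\,|w_{vji}| .
\]
Summing over $i$ gives $\sum_i\ell_i(f-a)\leq S_1$, and the bound on $\Lip(f)$ follows. For (2), take compositional $f_n\to f$ with $S_1(f_n)\to[f]_1$. Their linear parts satisfy $\norm{a_n}\leq\norm{f_n}+2S_1(f_n)$, so a subsequence converges, and the inequality passes to the limit. \done

\subsection{Sensitivity under algebraic operations}
The constructions use graphs of a restricted kind, which satisfy A1 for all $k$ and $m$.

\begin{definition}(Unit representation)
A unit representation of $F:I^n\to I$ is a compositional function equal to $F$ in which all $R_v=1$, all ranges lie in $I$, and every general node is the restriction of a function in $C^\infty(\Real)$. We denote by $\kappa(F)$ the infimum of $S_p^p$ over unit representations of $F$.
\end{definition}

Clearly $[F]_p^p\leq\kappa(F)$. Affine functions $I^n\to I$ have $\kappa=0$, and a smooth $g:I\to I$ has $\kappa(g)\leq\norm g_{W^\infty_m}^p$.

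\begin{proposition}\label{prop_rules}
Let $F:I^n\to I$ and $G_1,\dots,G_n:I^{n'}\to I$ have unit representations. Then
\begin{enumerate}
\item $\kappa(F(G_1,\dots,G_n))\leq\kappa(F)+\sum_i\ell_i(F)^p\,\kappa(G_i)$;
\item $\kappa(\sum_iw_iG_i)\leq\sum_i|w_i|^p\,\kappa(G_i)$ if $\sum_i|w_i|\leq1$;
\item $\kappa(G_1\cdots G_n)\leq Cn+\sum_i\kappa(G_i)$.
\end{enumerate}
\end{proposition}

\noindent{\it Proof}. Place the graphs of the $G_i$ side by side, sharing only the input nodes. Pad them to equal depth with identity nodes and attach the graph of $F$. The truncations along the layers of $F$ do not change. Along a lower layer, the truncation is $F(\bar G_1,\dots,\bar G_n)$, where $\bar G_i$ is a truncation of $G_i$ and takes values in $I$. A general node of $G_i$ affects only $\bar G_i$, so its constant $L_v$ is multiplied by at most $\ell_i(F)$. This proves (1), and (2) is a special case. Let $Q(t)=2t^2-1$. The identity
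\[
uv=\tfrac12Q\big(\tfrac{u+v}2\big)-\tfrac12Q\big(\tfrac{u-v}2\big)
\]
gives $\kappa(uv)\leq C$. Since $\ell_1(uv)=\ell_2(uv)=1$, part (3) follows by induction. \done

In part (1), $\ell_i(F)$ is a property of the function $F$ and does not depend on its graph. This is where cancellations enter.

\begin{remark}\label{rem_interior}
Suppose all $R_v=1$ and the nodes extend smoothly beyond their cubes. Let $A>1$ exceed their Lipschitz constants near the cubes, and replace $R_v$ by $1+A^i\eta$ in layer $i$. For small $\eta>0$, every range lies in the interior of the domains that it feeds. The truncations are smooth, so $S_p$ tends to its original value as $\eta\to0$. Thus the constructions below also meet the strict compatibility condition of \cite{kg}.
\end{remark}

\section{Neural networks and coverings}\label{sec_upper}
As in \cite{kg}, a neural network consists of neurons $z\mapsto\sigma(w^Tz+b)$ and a linear output node, and its edges may skip layers. We use two classical results.

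\begin{theorem}\label{thm_known}
\begin{enumerate}
\item (Mhaskar \cite{mhaskar}) Let $\sigma$ be infinitely differentiable near a point at which neither $\sigma$ nor any of its derivatives vanishes. For $k'\leq k$, $g\in W^\infty_m(I^{k'})$ and $n\geq1$, there is a network with one hidden layer of $n$ neurons whose uniform error is at most $Cn^{-m/k'}\norm g_{W^\infty_m}$.
\item (Kolmogorov and Tikhomirov \cite{kt}) The unit ball $\calK$ of $W^\infty_m(I^k)$ has entropy $H(\calK,\epsilon)$ of exact order $\epsilon^{-k/m}$ as $\epsilon\to0$. The lower bound is attained by sums of smooth bump functions.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm_nn}
Let $\sigma$ be as in Theorem \ref{thm_known}, let $p<1$, and let $\theta=\max\{r,p/(1-p)\}$. If $[f]_p<\infty$, then for every $n\geq1$ there is a neural network $f^{NN}$ with at most $n$ neurons such that
\[
\norm{f-f^{NN}}\leq C\,[f]_p\,n^{-1/\theta}.
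\]
The constant depends only on $k$, $m$ and $\sigma$.
\end{theorem}

\begin{remark}
We always have $S_p\leq L_{max}\Lambda|\VG|^{1/p}$. The choice $p=r/(r+1)$ therefore recovers (\ref{eq_kg}).
\end{remark}

\noindent{\it Proof of Theorem \ref{thm_nn}}. By increasing $p$, we may assume $p=\theta/(\theta+1)$. If $[f]_p=0$, then $f$ is affine by Proposition \ref{prop_error}. Otherwise it suffices to treat a compositional function with $S_p\leq S:=2[f]_p$. Let $t_v=n(s_v/S)^p$, so that $\sum t_v\leq n$. If $t_v<1$, replace $g_v$ by zero. If $t_v\geq1$, approximate $g_v$ by $\lfloor t_v\rfloor$ neurons with an error $e\leq C\lambda_vt_v^{-1/\theta}$, and divide the approximation by $1+e$. The result takes values in $I$, and its error is at most $2e$. In both cases the error is at most $C\lambda_vt_v^{-1/\theta}$. Substituting in (\ref{eq_normal}) gives a neural network. By (\ref{eq_error}) and $p/\theta=1-p$, its error is at most
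\[
C\sum_{s_v>0}s_vt_v^{-1/\theta}=Cn^{-1/\theta}S^{1-p}\sum_vs_v^p\leq CSn^{-1/\theta}.\qquad\blacklozenge
\]

To bound the entropy we must also describe the linear nodes. The following form of the estimate is flexible enough to decide the endpoint in Theorem \ref{thm_lip}.

\begin{proposition}\label{prop_cover}
Let $\theta\geq\max\{2,r\}$, $\Phi(t)=\min\{t,t^{\theta/(\theta+1)}\}$, $0<\epsilon\leq1/2$ and $M\geq1$. Let $\calK$ be the set of compositional functions on $I^d$ satisfying
\[
\norm f\leq2,\qquad S_1\leq2,\qquad \sum_{v\in\VG}\Phi(Ms_v/\epsilon)\leq M .
\]
Then $H(\calK,C\epsilon)\leq Cd\,(M+\epsilon^{-2})\log^2(dM/\epsilon)$.
\end{proposition}

\noindent{\it Proof}. Let $X\subset I^d$ be an $\epsilon$-net with at most $(3/\epsilon)^d$ points. Since $\Lip(f)\leq8$, it is enough to describe $f$ on $X$ within $C\epsilon$, using the stated number of bits.

Put $\delta=\epsilon/M$ and $t_v=\Phi(s_v/\delta)$. If $s_v\geq\delta$, let $\eta_v$ be the largest power of $2$ not exceeding $t_v^{-1/\theta}$. Then $t_v\geq1$, $s_v\eta_v\leq\delta t_v$ and $\eta_v^{-2}+\eta_v^{-r}\leq Ct_v$. We keep $v$ if $s_v\geq\delta$ and $\lambda_v\eta_v\leq1$. At most $M$ nodes are kept. For any other node we set $\zeta_v=0$. Its term in (\ref{eq_error}) is at most $s_v/\lambda_v\leq\delta t_v$.

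For the kept nodes we define $\zeta_v:X\to I$ in the order of the layers. The function $A_{v,j}(x,\zeta(x))$ is a convex combination of $\pm1$, $\pm x_i$ and the earlier kept functions $\pm\zeta_u$. Sample $\lceil2\eta_v^{-2}\log(4|X|)\rceil$ terms independently from this combination. By Hoeffding's inequality and a union bound, some sample has an average $\tilde A_{v,j}$ that is within $\eta_v$ of it on $X$. This average takes values in $I$.

Next, choose $i$ with $\lambda_v\leq2^i<2\lambda_v$. Choose $\tilde g_v$ within $2^i\eta_v$ of $g_v$ from a fixed net for the ball of radius $2^i$ in $W^\infty_m(I^{d_v})$, with values cut off to $I$. By Theorem \ref{thm_known}(2), the choices of $d_v$, $\eta_v$, $i$ and $\tilde g_v$ take at most $Ct_v$ bits. Set $\zeta_v=\tilde g_v(\tilde A_v)$. Then $|\zeta_v-g_v(A_v)|\leq3\lambda_v\eta_v$ on $X$, so the term of $v$ in (\ref{eq_error}) is at most $3\delta t_v$.

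Consequently $|A_0(x,\zeta(x))-f(x)|\leq3\delta M=3\epsilon$ on $X$. The coefficients of $A_0/6$ have absolute sum at most $1$, so it can be sampled in the same way with accuracy $\epsilon$. In total there are at most $C(M+\epsilon^{-2})\log(4|X|)$ sampled terms, and each is named by $C\log(M+d)$ bits. \done

\section{Tables and metric entropy}\label{sec_tables}
Fix smooth functions $\rho,\tau:\Real\to I$ and $\psi:\Real\to[0,1]$ such that
\[
\begin{array}{l}
\rho(t)=\sgn t\ \mbox{ for }|t|\geq1/4,\\
\tau(t)=t\ \mbox{ for }|t|\leq1/2,\quad\mbox{and }|\tau'|\leq1\mbox{ everywhere},\\
\psi(t)=0\ \mbox{ for }|t|\leq1/4,\quad\psi(t)=1\ \mbox{ for }|t|\geq1/2 .
\end{array}
\]
For a vector $a$ of any length, let $\Psi(a)=\prod_i\psi(a_i)$. A \emph{table} is a function $T:\{\pm1\}^n\to I$. We extend it to $I^n$ by
\[
\hat T(a)=\Psi(a)\,T(\sgn a),
\]
where the sign is taken in each coordinate and the value is zero when $\Psi(a)=0$. The function $\hat T$ is smooth, and $\ell_i(\hat T)\leq\norm{\psi'}$.

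\begin{theorem}\label{thm_table}
Every table on $\{\pm1\}^n$ satisfies $\kappa(\hat T)\leq\kappa_n$, where
\[
\kappa_n=Cn\quad\mbox{if }p=1,\qquad\qquad\kappa_n=2^{(1-p)n+C\sqrt n\log(n+1)}\quad\mbox{if }p<1 .
\]
\end{theorem}

\noindent{\it Proof}. Any table can be written as $\sum_{l=1}^L2^{-l}T_l+2^{-L}T'$, where the $T_l$ take the values $\pm1$ and $T'$ is a table. In turn, $T'$ is a convex combination of at most $2^n+1$ tables with values $\pm1$. For large $L$, the $p$-th powers of all these weights add up to at most $C$. By Proposition \ref{prop_rules}(2), we may assume that $T$ takes the values $\pm1$.

\smallskip{\it Step 1: codes.} A code for $T$ consists of a set $\Omega$ of size $N$ on which the group $\{\pm1\}^n$ acts, a word $\xi:\Omega\to\{\pm1\}$, and permutations $\pi_1,\dots,\pi_q$ of $\Omega$, such that
\begin{equation}\label{eq_code}
T(y)=\prod_{l=1}^q\xi(y\cdot\pi_l\omega)\qquad\mbox{for all }y\in\{\pm1\}^n,\ \omega\in\Omega .
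\end{equation}
For $p=1$ we use the long code. Let $\Omega$ be the set of all maps $\omega:\{\pm1\}^n\to\{\pm1\}$, with $(y\cdot\omega)(y')=\omega(yy')$. Let $\xi(\omega)=\omega(1,\dots,1)$, $\pi_1\omega=\omega$, and let $\pi_2\omega=T\omega$ be the pointwise product. The right side of (\ref{eq_code}) is $\omega(y)T(y)\omega(y)=T(y)$. Here $q=2$.

For $p<1$ we use a Reed--Muller code. Let $t=\lceil\sqrt n\rceil$, and let $\mathbb F$ be the smallest field of characteristic $2$ with more than $t2^t$ elements. Choose an additive subgroup $\mathbb H\subset\mathbb F$ of size $2^t$ and an injective homomorphism $\iota:\{\pm1\}^n\to\mathbb H^t$. Let $\chi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character. Interpolation on $\mathbb H^t$ gives a polynomial $G$ with $\chi(G(\iota y))=T(y)$, of total degree at most $t(2^t-1)\leq|\mathbb F|-2$. A polynomial of such a degree in one variable sums to zero over $\mathbb F$. Hence
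\[
G(u)=\sum_{\lambda\in\mathbb F\setminus\{0\}}G(u+\lambda\omega),\qquad u,\omega\in\mathbb F^t .
\]
Thus (\ref{eq_code}) holds with $\Omega=\mathbb F^t$, $y\cdot\omega=\iota y+\omega$, $\xi=\chi\circ G$, and the permutations $\omega\mapsto\lambda\omega$. Here $q\leq2t2^t$ and $N\leq(2t2^t)^t$.

In both cases it remains to prove $\kappa(\hat T)\leq CnqN^{1-p}$.

\smallskip{\it Step 2: decoding and routing.} For $z\in I^\Omega$ and $a\in I^n$, define
\[
F_n(z,a)=\frac1N\sum_{\omega\in\Omega}\ \prod_{l=1}^q\rho(z_{\pi_l\omega}).
\]
By Proposition \ref{prop_rules}, $\kappa(F_n)\leq CqN^{1-p}$. Each $z_\omega$ occurs in $q$ factors, so $|\partial F_n/\partial z_\omega|\leq L_0:=q\norm{\rho'}/N$. Define the switch
\[
\sw(s,u,v)=\tau\big(\tfrac{1+s}2\,u+\tfrac{1-s}2\,v\big),\qquad(s,u,v)\in I^3 .
\]
It is the function $\tau(2\,\cdot)$ applied to the average of two products, so $\kappa(\sw)\leq C$. Let $e_i\in\{\pm1\}^n$ have its only entry $-1$ in position $i$. For $i=n,\dots,1$, set
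\[
F_{i-1}(z,a)=F_i\Big(\big(\sw(a_i,z_\omega,z_{e_i\cdot\omega})\big)_{\omega\in\Omega},\ a\Big).
\]
Each $z_\omega$ occurs once as the second argument of a switch and once as the third, and all these switches have the same first argument. By induction,
\[
\Big|\frac{\partial F_{i-1}}{\partial z_\omega}\Big|\leq\frac{1+a_i}2\,L_0+\frac{1-a_i}2\,L_0=L_0
\]
on the whole cube. Proposition \ref{prop_rules}(1) now gives $\kappa(F_{i-1})\leq\kappa(F_i)+CNL_0^p$. Therefore $F(a)=F_0(\xi/2,a)$ satisfies $\kappa(F)\leq CnqN^{1-p}$. The variable $a_i$ enters only the $N$ switches of stage $i$, and $|\partial\,\sw/\partial s|\leq1$. Hence $\ell_i(F)\leq NL_0\leq Cq$.

If $a=y\in\{\pm1\}^n$, the switches permute the values $\pm1/2$. After the $n$ stages, position $\omega$ holds $\xi(y\cdot\omega)/2$, and (\ref{eq_code}) gives $F(y)=T(y)$. It follows that $\hat T(a)=\Psi(a)F(\rho(a_1),\dots,\rho(a_n))$. By Proposition \ref{prop_rules}, $\kappa(\hat T)\leq Cn+\kappa(F)+Cnq^p\leq CnqN^{1-p}$. \done

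\begin{corollary}\label{cor_curse}
Let $\sigma$ be the logistic function or the ReLU. For every $d$ there is a compositional function $f:I^d\to I$ with smooth univariate general nodes and $S_1\leq Cd$, such that every neural network with $\norm{f-f^{NN}}<1$ has at least $c2^{d/6}-d$ neurons. Here $c>0$ is an absolute constant.
\end{corollary}

\noindent{\it Proof}. All networks with at most $n$ neurons fit in one architecture with $W=O((n+d)^2)$ parameters. The signs of its outputs form a class of VC dimension $O(W^2(n+1)^2)$, by \cite{km} for the logistic function and by \cite{gj} for the ReLU. If every $\hat T$ with $T:\{\pm1\}^d\to\{\pm1\}$ is approximated with error less than $1$, this class shatters $2^d$ points. Hence $2^d=O((n+d)^6)$. \done

\begin{theorem}\label{thm_entropy}
\begin{enumerate}
\item Let $p<1$ and $\theta=\max\{2,r,p/(1-p)\}$. For all $d$ and $0<\epsilon\leq1/2$,
\[
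H(\calK_p,\epsilon)\leq Cd\,\epsilon^{-\theta}\log^2(d/\epsilon).
\]
\item Let $2/3\leq p\leq1$ and $k\leq d$. With the convention $1/0=\infty$,
\[
\lim_{\epsilon\to0}\frac{\log H(\calK_p,\epsilon)}{\log(1/\epsilon)}=\min\Big\{d,\ \max\Big\{r,\frac p{1-p}\Big\}\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The exponent $p/(1-p)$ is what one obtains by simply deleting the least sensitive nodes. For one hidden layer, sampling does better, and the exponent remains finite at $p=1$ in every dimension. Part (2) shows that for general graphs in high dimension no encoding has a better exponent than deletion. This optimality concerns the number of bits. We do not claim that the number of neurons in Theorem \ref{thm_nn} is optimal.
\end{remark}

\noindent{\it Proof of Theorem \ref{thm_entropy}}. The set $\calK_p$ lies in the closure of the compositional functions with $\norm f\leq2$ and $S_p\leq2$. Take $M=(2/\epsilon)^\theta$. Since $p\leq\theta/(\theta+1)$, these functions satisfy $\sum_v\Phi(Ms_v/\epsilon)\leq(2M/\epsilon)^{\theta/(\theta+1)}=M$. Proposition \ref{prop_cover} gives (1) after rescaling $\epsilon$.

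Functions in $\calK_p$ are uniformly Lipschitz, so the exponent is also at most $d$. As $p/(1-p)\geq2$ for $p\geq2/3$, the upper bound in (2) follows. A single general node with $k$ inputs gives the lower bound $r$, by Theorem \ref{thm_known}(2). It remains to prove the lower bound $\min\{d,p/(1-p)\}$.

Let $B=2^\beta\geq2$ and $E(t)=\sin(\pi Bt)$. The middle halves of the $B$ periods of $E$ in $I$ are disjoint closed intervals, and $E$ maps each of them onto $I$. Label them by the elements of $\{\pm1\}^\beta$. Choose a smooth $\eta:\Real\to I^\beta$ that equals the label on each interval. For $j\geq1$ and $n=jd\beta$, define
\[
\Gamma:I^d\to I^n,\qquad\Gamma(x)=\big(\eta(E^l(x_i))\big)_{1\leq i\leq d,\ 0\leq l<j},
\]
where $E^l$ is the $l$-th iterate. Every sequence of $j$ intervals is visited by some orbit, so $\Gamma$ attains every vertex of $I^n$. Repeated use of $\kappa(g\circ E)\leq\kappa(g)+\Lip(g)^p\kappa(E)$ shows that each component of $\Gamma$ has $\kappa\leq C_B(\pi B)^{jp}$, with $C_B$ independent of $j$. Put $\Sigma=2\max\{B^{d(1-p)/p},\pi B\}$. For large $j$ and every table $T$, Theorem \ref{thm_table} gives
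\[
\kappa(\hat T\circ\Gamma)\leq\kappa_n+C_Bn(\pi B)^{jp}\leq\Sigma^{jp}.
\]
The tables with values $\pm1$ thus give $2^{B^{dj}}$ functions $\Sigma^{-j}\hat T\circ\Gamma$ in $\calK_p$, at mutual distance $2\Sigma^{-j}$. Hence $H(\calK_p,\Sigma^{-j})\geq B^{dj}\log2$, and the lower limit is at least $d\log B/\log\Sigma$. Let $B\to\infty$. \done

\section{Lipschitz functions}\label{sec_lip}
We now identify the functions of finite sensitivity.

\begin{theorem}\label{thm_lip}
Let $f$ be a continuous function on $I^d$.
\begin{enumerate}
\item If $d/(d+1)<p\leq1$, then $[f]_p<\infty$ if and only if $f$ is Lipschitz. More precisely, with minima taken over linear functions $a$,
\[
\min_a\sum_{i=1}^d\ell_i(f-a)\ \leq\ [f]_p\ \leq\ C_{d,p}\,\min_a\Lip(f-a),
\]
where $C_{d,p}$ depends only on $d$, $p$ and $m$.
\item For $p=1$, the best constant satisfies $d\leq C_{d,1}\leq Cd\log(2d)$.
\item If $p\leq d/(d+1)$, $d\geq3$ and $r<d$, then the functions with $[f]_p<\infty$ form a meager subset of the Banach space of Lipschitz functions.
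\end{enumerate}
\end{theorem}

\begin{remark}
For $p=1$, the graphs in the proof use only twelve general node functions, independent of $f$, $d$ and the accuracy. They are $Q$, $\rho$, $\psi$, two rescalings of $\tau$, and the functions $\nu,\gamma_1,\dots,\gamma_6$ introduced below. The result can also be expressed in the original features of \cite{kg}. Replace each general node by the average of $1+\lfloor L_v/\delta\rfloor$ copies, and let $\delta$ be small. Then $L_{max}\Lambda|\VG|\leq CS_1$. In particular, by Corollary \ref{cor_curse}, for logistic networks the right side of (\ref{eq_kg}) cannot be replaced by any polynomial in $d$, $1/\epsilon$ and $L_{max}\Lambda|\VG|$.
\end{remark}

The proof reads the digits of $x$ one scale at a time and looks up a correction at each scale. Digits cannot be chosen continuously, so we round at random and average. Let
\[
P_\pm(u)=u\pm\tfrac12(1-u^2)=\mp Q\big(\tfrac{1\mp u}2\big).
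\]
These are the polarization maps of the erasure channel \cite{arikan}, moved to $I$. For $\omega\in\{+,-\}^J$, let $P_\omega=P_{\omega_1}\circ\cdots\circ P_{\omega_J}$, acting on vectors coordinatewise. The symbol $\Ex$ denotes the uniform average over $\omega$. Part (1) below is known; see \cite{at}.

\begin{proposition}\label{prop_polar}
\begin{enumerate}
\item Each $P_\omega$ is nondecreasing on $I$ and fixes $\pm1$. For $u\in I$, we have $\Ex P_\omega'(u)=1$, and the probability that $|P_\omega(u)|<1/2$ is at most $(\sqrt3/2)^{J-1}$.
\item Let $W(z,b)$, $b\in I^n$, have a unit representation and Lipschitz constant at most $L$ in each coordinate of $b$. Then $\bar W(z,b)=\Ex W(z,P_\omega(b))$ has the same Lipschitz bound, and
\[
\kappa(\bar W)\leq2^{J(1-p)}\big(\kappa(W)+CJnL^p\big).
\]
\end{enumerate}
\end{proposition}

\noindent{\it Proof}. We have $P_\pm(1)=1$ and $P_\pm(-1)=-1$, and the derivatives $P_\pm'=1\mp u$ are nonnegative with average $1$. Also $1-P_\pm^2=(1-u^2)(1\mp u)(3\mp u)/4$. By the Cauchy--Schwarz inequality, the average of $(1-P_\pm^2)^{1/2}$ is at most $(\sqrt3/2)(1-u^2)^{1/2}$. Iteration and Markov's inequality prove (1).

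For $J=1$, the Lipschitz bound in (2) follows from $|P_+'|+|P_-'|=2$, and Proposition \ref{prop_rules} gives $\kappa(\bar W)\leq2^{1-p}(\kappa(W)+CnL^p)$. Apply this $J$ times. \done

\noindent{\it Proof of Theorem \ref{thm_lip}, parts (1) and (2)}. The lower bound in (1) follows from Proposition \ref{prop_error} and $[f]_1\leq[f]_p$. The function $f(x)=\max_i|x_i|$ has $\Lip(f)=1$ and has both slopes $\pm1$ along each axis. Thus $\ell_i(f-a)\geq1$ for all $i$ and $a$, which gives $C_{d,1}\geq d$.

For the upper bounds, assume $\Lip(f)\leq1$ and $f(0)=0$. Extend $f$ to $\Real^d$ by projecting each coordinate onto $I$. Let $B=2^\beta\geq64$, to be chosen later, and put $h=4/(B-1)$ and $n=d\beta$. Note that $4h<1/2$. Let $J$ be the least integer with $d(\sqrt3/2)^{J-1}\leq1/2$. It is $O(\log(2d))$ and does not depend on $B$. Constants $C_B$ depend only on $B$, $m$ and $p$.

\smallskip{\it Step 1: a partition of unity.} Take $B$ equally spaced points of $I$, including the endpoints. Their spacing is $h/2$. A Gray code gives a bijection $c$ from $\{\pm1\}^\beta$ to these points under which neighboring points come from neighboring vertices. Choose a smooth path $\gamma=(\gamma_1,\dots,\gamma_\beta):\Real\to I^\beta$ that maps the interval between neighboring points $c(y)$ and $c(y')$ into the edge $[y,y']$. Applied in $d$ blocks, these maps become $c:\{\pm1\}^n\to I^d$ and $\gamma:I^d\to I^n$. For $t\in I^d$ and $y\in\{\pm1\}^n$, define
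\[
b_\omega(t)=P_\omega(\gamma(t)),\qquad D(t)=\Ex\,\Psi(b_\omega(t)),\qquad
\phi_y(t)=\frac{\Ex\big[\Psi(b_\omega(t))\,{\bf 1}\{\sgn b_\omega(t)=y\}\big]}{D(t)}.
\]
At most one coordinate in each block of $\gamma(t)$ differs from $\pm1$. By Proposition \ref{prop_polar}(1) and a union bound, $1/2\leq D\leq1$. The $\phi_y$ are smooth, nonnegative, and add up to $1$. Each block of $b_\omega(t)$ stays on the edge containing that block of $\gamma(t)$, so
\begin{equation}\label{eq_support}
\phi_y(t)\neq0\quad\Longrightarrow\quad t^y:=(t-c(y))/h\in[-1/2,1/2]^d .
\end{equation}
The absolute values of the $t_i$-derivatives of the numerators of the $\phi_y$ add up to at most
\[
\norm{\psi'}\sum_{l=1}^\beta|\gamma_l'(t_i)|\ \Ex P_\omega'(\gamma_l(t_i))\leq C_B .
\]
The same bound holds for $|\partial_iD|$. Hence
\begin{equation}\label{eq_partition}
\sum_y|\partial_i\phi_y(t)|\leq C_B .
\end{equation}

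\smallskip{\it Step 2: the approximations.} For a word $w=(y_1,\dots,y_j)$ with letters in $\{\pm1\}^n$, let
\[
x_w=\sum_{i=1}^jh^{i-1}c(y_i),\qquad f_w(t)=h^{-j}\big(f(x_w+h^jt)-f(x_w)\big).
\]
Each $f_w$ is $1$-Lipschitz and bounded by $1$ on $I^d$, and $f_w(t)=f_w(c(y))+hf_{wy}(t^y)$ for every letter $y$. Fix $K\geq1$. Put $u_w=0$ for words of length $K$. For shorter words, define on $I^d$
\begin{equation}\label{eq_u}
u_w(t)=\sum_y\phi_y(t)\big[f_w(c(y))+h\,u_{wy}(t^y)\big].
\end{equation}
This is a well defined smooth function by (\ref{eq_support}). The errors $e_w=u_w-f_w$ satisfy
\[
e_w(t)=h\sum_y\phi_y(t)\,e_{wy}(t^y).
\]
For words of length $K$, we have $\norm{e_w}\leq1$ and $\ell_i(e_w)\leq1$. For words of length $j<K$, induction and (\ref{eq_partition}) give
\[
\norm{e_w}\leq h^{K-j},\qquad\ell_i(e_w)\leq\max_y\ell_i(e_{wy})+C_Bh^{K-j}.
\]
Summing the geometric series, we obtain, uniformly in $K$ and $w$,
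\begin{equation}\label{eq_uniform}
\norm{u_\emptyset-f}\leq h^K,\qquad\norm{u_w}\leq2,\qquad\ell_i(u_w)\leq C_B .
\end{equation}
The last bound is essential. Estimating the corrections at the different scales separately would lose a factor $K$.

\smallskip{\it Step 3: one graph for all words of a given length.} Identify words of length $j$ with vertices of $I^{jn}$. Define
\[
U_j(a,t)=\tfrac18\,\Psi(a)\,u_{\sgn a}(t),\qquad a\in I^{jn},\ t\in I^d .
\]
Then $U_K=0$ and $U_0=u_\emptyset/8$. By (\ref{eq_uniform}), $U_j$ takes values in $I$ and has Lipschitz constant at most $C_B$ in each variable. Let $T_j(w,y)=f_w(c(y))$, a table on $\{\pm1\}^{(j+1)n}$. For $b\in I^n$ with blocks $(b_{i,1},\dots,b_{i,\beta})$, let
\[
\Theta_i(b,t)=\tau\Big(\frac1h\Big(t_i-\sum_{y\in\{\pm1\}^\beta}c(y)\prod_{l=1}^\beta\frac{1+y_l\rho(b_{i,l})}2\Big)\Big),\qquad1\leq i\leq d .
\]
This is the function $\tau((B+1)\,\cdot/h)$ applied to a combination whose coefficients have absolute sum at most $1$. So $\kappa(\Theta_i)\leq C_B$, and clearly $\Lip(\Theta_i)\leq C_B$. Put
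\[
W_j(a,t,b)=\tfrac12\hat T_j(a,b)+4h\,U_{j+1}\big((a,b),\Theta(b,t)\big).
\]
Each coordinate of $b$ enters only one $\Theta_i$. Hence $W_j$ has Lipschitz constant at most $C_B$ in each coordinate of $b$. By Theorem \ref{thm_table} and Proposition \ref{prop_rules},
\[
\kappa(W_j)\leq\kappa_{(j+1)n}+(4h)^p\kappa(U_{j+1})+C_Bd .
\]

Now let $b=b_\omega(t)$. If $\Psi(a)\Psi(b)=0$, then $W_j=0$. Otherwise let $w=\sgn a$ and $y=\sgn b$. By (\ref{eq_support}), $\Theta(b,t)=t^y$, and so
\[
W_j(a,t,b)=\tfrac12\Psi(a)\Psi(b)\big[f_w(c(y))+h\,u_{wy}(t^y)\big].
\]
By (\ref{eq_u}), the average over $\omega$ is $4D(t)U_j(a,t)$. Choose a smooth $\nu:\Real\to I$ with $\nu(s)=1/(4s)$ on $[1/2,1]$. We have proved the identity
\[
U_j(a,t)=\nu(D(t))\cdot\Ex\,W_j\big(a,t,P_\omega(\gamma(t))\big)
\]
on the whole cube. Apply Proposition \ref{prop_polar}(2) to $W_j$ and to $\Psi$. Then use Proposition \ref{prop_rules} to substitute $\gamma(t)$, apply $\nu$, and multiply. These last operations add at most $C_Bd$ to $\kappa$. The result is
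\begin{equation}\label{eq_recursion}
\kappa(U_j)\leq2^{J(1-p)}\big(\kappa_{(j+1)n}+(4h)^p\kappa(U_{j+1})+C_BJd\big).
\end{equation}

\smallskip{\it Step 4: summation.} Let $\alpha=2^{J(1-p)}(4h)^p$. Since $8U_0\to f$ as $K\to\infty$, iterating (\ref{eq_recursion}) gives
\[
[f/8]_p^p\leq2^{J(1-p)}\sum_{j\geq0}\alpha^j\big(\kappa_{(j+1)n}+C_BJd\big).
\]
If $p=1$, take $B=64$. Then $\alpha<1/2$ and $\kappa_{(j+1)n}\leq C(j+1)d$, so the right side is at most $Cd\log(2d)$. If $p<1$, then $\kappa_{(j+1)n}=B^{d(1-p)j+o(j)}$. The series converges when
\[
2^{J(1-p)}\Big(\frac{16}{B-1}\Big)^pB^{d(1-p)}<1 .
\]
This holds for large $B$, because $p>d(1-p)$ and $J$ does not depend on $B$. \done

At $p=d/(d+1)$, the entropy exponent of $\calK_p$ can equal that of the Lipschitz ball, so part (3) does not follow from Theorem \ref{thm_entropy}. We use the fact that a convergent sum cannot be large at every scale.\medskip

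\noindent{\it Proof of Theorem \ref{thm_lip}, part (3)}. By monotonicity we may take $p=d/(d+1)$. Constants may now depend on $d$. Use Proposition \ref{prop_cover} with $\theta=\max\{2,r\}<d$. Since $\theta/(\theta+1)<p<1$, summing two geometric series gives
\[
\sum_{j\in\mathbb Z}2^{-jp}\,\Phi(2^js)\leq Cs^p,\qquad s\geq0 .
\]
Let $N$ be a large integer. Every compositional function with $S_p\leq2$ therefore has an index $N\leq j<2N$ for which
\[
\sum_v\Phi(2^js_v)\leq M_j:=C2^{jp}/N .
\]
Put $\epsilon_j=2^{-j}M_j$, which is exponentially small in $N$. As $d(1-p)=p$, we have $M_j\leq CN^{-d-1}\epsilon_j^{-d}$. Apply Proposition \ref{prop_cover} for each $j$ and take closures. We obtain finite families ${\cal F}_N,\dots,{\cal F}_{2N-1}$ that together cover $\calK_p$. The sets in ${\cal F}_j$ have diameter at most $C_1\epsilon_j$, and
\[
\log|{\cal F}_j|\leq CN^2(M_j+\epsilon_j^{-2})\leq CN^{1-d}\epsilon_j^{-d}.
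\]

Fix a Lipschitz function $f_0$ and $\lambda>0$. Cut $I^d$ into $N$ equal slabs, indexed by $j$. For large $N$, slab $j$ contains at least $c_\lambda N^{-1}\epsilon_j^{-d}$ disjoint cubes of side $2C_1\epsilon_j/\lambda$, where $c_\lambda>0$ does not depend on $N$. Let $g$ be the sum of pyramids of height $\pm C_1\epsilon_j$ over all these cubes. Then $\norm g+\Lip(g)\leq2\lambda$.

Two choices of signs in slab $j$ give functions that differ by $2C_1\epsilon_j$ there. So each set in ${\cal F}_j$ contains a function agreeing with $f_0+g$ on slab $j$ for at most one choice. Since $d\geq3$, we have $N^{1-d}=o(N^{-1})$, and there are more choices than sets. In every slab, take a choice that matches no set in ${\cal F}_j$. Then $f_0+g\notin\calK_p$.

Thus the closed set $\calK_p$ has empty interior in the Lipschitz space. The functions with $[f]_p<\infty$ form the union of its positive integer multiples, which is meager. \done

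\section{Conclusions}
The sensitivities of the nodes can replace their number in the approximation theory of compositional functions, provided that they are summed with an exponent $p<1$. The price is the exponent $p/(1-p)$, and for $p\geq2/3$ it cannot be improved, in the sense of metric entropy, until it reaches the dimension. Beyond that point the class consists of all Lipschitz functions. In particular, total sensitivity, which removes the curse of dimensionality for one hidden layer, measures only Lipschitz regularity on general graphs.

Several questions are left open. Is the logarithm in Theorem \ref{thm_lip}(2) necessary? More ambitiously, is $[f]_1$ comparable to $\min_a\sum_i\ell_i(f-a)$ with a constant independent of $d$? What is the entropy exponent for $p<2/3$ and $r<2$, where our upper bound is dominated by the cost of describing the linear nodes? An answer would also bear on the threshold in dimensions one and two. Finally, our graphs are deep and very wide. Which restrictions on a graph, satisfied by the numerical schemes for differential equations and optimal control, make total sensitivity sufficient again?

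\end{document}
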